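# Nash-Williams' orientation theorem for graphs with small capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study orientations of capacitated graphs, in which every edge must be directed with its whole capacity. Let the capacities be at most 1 and let the minimum cut be $\lambda$. We show that every fractional orientation can be replaced by an orientation that keeps a $1-O(\lambda^{-1/2})$ fraction of every directed cut. Hence Frank's tree-composition condition is asymptotically sufficient for capacitated mixed graphs whose undirected part is highly connected. If the capacities are within a constant factor of each other, we find an orientation in which every cut is balanced up to a factor $1\pm O(\log\lambda/\lambda)$, so its connectivity is $\lambda/2-O(\log\lambda)$. This is optimal up to the logarithm. The proofs use the recent strong thin tree theorem. In contrast, the local form of Nash-Williams' theorem fails by a constant factor, even for one pair of nodes.

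## 1 Introduction

Nash-Williams [12] proved that a $\lambda$-edge-connected graph has a $\lfloor\lambda/2\rfloor$-edge-connected orientation. Frank [4] extended this to mixed graphs, where the obstacles are tree-compositions, and Frank and Király [5] showed how to compute these obstacles. In the last two papers an orientation is an integral submodular flow, so it exists whenever a fractional orientation does.

This is no longer true when the edges have capacities and cannot be split between the two directions. On two nodes the problem is already the NP-complete partition problem. As for unsplittable flows [2], one may still hope to lose little when the capacities are small compared with the cuts. We prove this with bounds that do not depend on the size of the graph. With capacities at most 1 and minimum cut $\lambda$, we obtain connectivity $\lambda/2-\ell$, where

* $\ell=O(\sqrt\lambda)$ for arbitrary capacities;
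* $\ell=O(R\log\lambda)$ if all capacities are at least $1/R$;
* $\ell=O(1)$ if the capacities are powers of two, or if all cuts other than single-node cuts exceed $\lambda$ by a fixed factor.

We do not know whether $\ell=O(1)$ always suffices. We know of no earlier bound $\ell=o(\lambda)$ that is independent of the size of the graph.

The first two bounds come from a statement about all cuts, large and small. For unit capacities, orientations that nearly balance every cut are given by the weak circular flow theorem of Thomassen [16], sharpened in [11] and [9]. Our Theorem 4.2 is a version of that theorem in which the flow values are prescribed.

Goddyn [7] observed that a thin spanning tree yields such an orientation in the unit case. We use the strong thin tree theorem, conjectured in [1] and proved in the preprint [13]. Applying Goddyn's idea to each class of nearly equal capacities quickly gives the bound $O(\sqrt\lambda)$. The logarithmic bound needs a further step. We reserve many disjoint thin trees, let them absorb the rounding error as a fractional flow, and then round them in turn, halving their number each time. This scheme resembles the repeated grouping of Karmarkar and Karp [10]. Sorting the edges at a node by capacity is borrowed from Shmoys and Tardos [15].

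### 1.1 Definitions

Throughout, $G=(V,E)$ is a connected loopless graph with $|V|\ge2$, parallel edges are allowed, and $c:E\to(0,1]$ is a rational **capacity** function. Logarithms have base 2. Vectors are multiplied coordinatewise.

For $X\subseteq V$ let $\Delta(X)$ be the set of edges with exactly one end in $X$. For $F\subseteq E$ let $d_F(X)$ be the total capacity of $F\cap\Delta(X)$, and put
$$\lambda(F):=\min\{d_F(X):\emptyset\ne X\subsetneq V\}.$$
We write $d$ for $d_E$ and $\lambda$ for $\lambda(E)$. For a tree $T$ on $V$, let $t_T(X)$ be the *number* of edges of $T$ with exactly one end in $X$.

Fix a reference direction for every edge. For a vector $\varphi$ defined on some of the edges, let $\Psi_\varphi(X)$ be the sum of $\varphi$ on the edges entering $X$ minus its sum on the edges leaving $X$. The function $\Psi_\varphi$ is modular and vanishes on $\emptyset$ and $V$. If it vanishes everywhere, then $\varphi$ is a **circulation**.

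A **fractional orientation** is a vector $x\in[-1,1]^E$. It gives the fraction $(1+x_e)/2$ of the capacity of $e$ to the reference direction and the rest to the opposite direction. It is an **orientation** if $x\in\{-1,1\}^E$. The capacity entering $X$ is
$$\rho_x(X)=\tfrac12\big(d(X)+\Psi_{cx}(X)\big). \tag{1}$$
The **connectivity** of $x$ is $\min\{\rho_x(X):\emptyset\ne X\subsetneq V\}$. We say that $x$ **covers** a set-function $h$ if $\rho_x\ge h$.

We use two standard facts on flows [6, 8].

**(F1)** The values of a circulation can be rounded, each to its floor or its ceiling, so that the result is a circulation.

**(F2)** Let $m$ be modular with $m(\emptyset)=m(V)=0$, and let $\theta\ge0$. If $|m(X)|\le\theta\, d_F(X)$ for all $X$, then $m=\Psi_\psi$ for some $\psi\in\mathbb R^F$ with $|\psi_e|\le\theta c_e$.

The strong thin tree theorem is the following.

**Theorem 1.1** ([13])**.** *There is an absolute constant $\gamma\ge1$ such that every $k$-edge-connected loopless multigraph $(k\ge1)$ on at least two nodes has a spanning tree containing at most a $\gamma/k$ fraction of the edges of every cut.*

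Let $F\subseteq E$ satisfy $\lambda(F)>0$. Choose $N$ so that $Nc$ is integral, and replace each $e\in F$ by $Nc_e$ parallel edges. Theorem 1.1 then gives a spanning tree $T\subseteq F$ with
$$t_T(X)\le\gamma\,\frac{d_F(X)}{\lambda(F)}\qquad\text{for all }X\subseteq V. \tag{2}$$
We call such a tree a **thin tree of $F$**.

## 2 The main result

**Theorem 2.1.** *Let $x$ be a fractional orientation of $G$. There is an orientation $y$ with*
$$|\Psi_{cy}(X)-\Psi_{cx}(X)|\le\delta\, d(X)\qquad\text{for all }X\subseteq V \tag{3}$$
*in each of the following cases.*

*(a) $\delta=4\sqrt{\gamma/\lambda}$.*

*(b) $\delta=2\gamma W/\lambda$, where $W$ is the sum of the distinct values of $c$.*

*(c) $\delta=256\,\gamma^2R\,(\log\mu)/\mu$, provided that $|x_e|\le1/2$ for all $e$, and that $R\ge1$ and $\mu\ge2$ are such that $H:=\{e:c_e\ge1/R\}$ satisfies $\lambda(H)\ge\mu$.*

**Proof:** We first round a set of edges without regard to the size of their capacities. Inequality (5) below will be needed only in Section 4.

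**Claim 2.2.** *Let $\emptyset\neq M\subseteq E$, let $z\in[-1,1]^M$, and let $T$ be a tree on $V$. There is a $y\in\{-1,1\}^M$ such that*
$$|\Psi_{y-z}(X)|\le2\,t_T(X)\qquad\text{for all }X\subseteq V, \tag{4}$$
$$|\Psi_{c(y-z)}(\{v\})|\le2\max_{e\in M}c_e\qquad\text{for all }v\in V. \tag{5}$$

**Proof:** We build an auxiliary digraph. Its nodes are the elements of $V$ and a new node $(v,e)$ for each $e\in M$ and each end $v$ of $e$. An edge $e\in M$ with reference direction $uv$ becomes an arc from $(u,e)$ to $(v,e)$.

For each $v$, list the edges of $M$ at $v$ as $e_1,\dots,e_p$ in non-increasing order of capacity, and add the path $(v,e_1),\dots,(v,e_p),v$. These paths and $T$ form a spanning tree $T'$ of the new node set. Direct its edges arbitrarily.

Give the arc of $e$ the value $(1+z_e)/2\in[0,1]$. As $T'$ is a spanning tree, these values extend to a circulation by suitable real values on $T'$. Round this circulation by (F1), and write the new value on the arc of $e$ as $(1+y_e)/2$. Then $y_e\in\{-1,1\}$.

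The difference of the two circulations is a circulation whose values on $T'$ have absolute value at most 1. So the net amount of $y-z$ entering a node set $Y$ is, in absolute value, at most twice the number of edges of $T'$ with exactly one end in $Y$. Taking $Y=X\cup\{(v,e):v\in X\}$ gives (4).

Now fix $v$, and let $s_j$ be the net amount of $y-z$ entering $v$ on $e_1,\dots,e_j$. Taking $Y=\{(v,e_1),\dots,(v,e_j)\}$ gives $|s_j|\le2$. With $s_0=0$ and $c_{e_{p+1}}=0$ we have
$$\Psi_{c(y-z)}(\{v\})=\sum_{j=1}^pc_{e_j}(s_j-s_{j-1})=\sum_{j=1}^p(c_{e_j}-c_{e_{j+1}})\,s_j .$$
The coefficients in the last sum are non-negative and add up to $c_{e_1}$. This proves (5). □

The next lemma splits the rounding error into a part that is small on every edge and a part that is controlled by a given tree.

**Lemma 2.3.** *Let $M\subseteq E$, let $z\in[-1,1]^M$, let $T$ be a tree on $V$, and let $\varepsilon>0$. There are $y\in\{-1,1\}^M$ and $w\in\mathbb R^M$ such that for all $X\subseteq V$*
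$$|\Psi_{(c-w)(y-z)}(X)|\le2\varepsilon\,d_M(X), \tag{6}$$
$$|\Psi_{w(y-z)}(X)|\le\frac2\varepsilon\,t_T(X). \tag{7}$$
*If $\varepsilon<1$, we may also require $|\Psi_{c(y-z)}(\{v\})|\le2/\varepsilon$ for all $v\in V$.*

**Proof:** If $\varepsilon\ge1$, take $w=0$ and any $y$. Otherwise, for $i\ge0$ let
$$M_i:=\{e\in M:(1-\varepsilon)^{i+1}<c_e\le(1-\varepsilon)^i\},$$
and put $w_e:=(1-\varepsilon)^{i+1}$ on $M_i$. Then $0\le c_e-w_e\le\varepsilon c_e$. Since $|y_e-z_e|\le2$, inequality (6) holds for every $y$.

Choose $y$ on each non-empty $M_i$ by Claim 2.2. As $w$ is constant on $M_i$ and $\sum_{i\ge0}(1-\varepsilon)^i=1/\varepsilon$, inequality (4) gives (7), and (5) gives the last statement. □

To prove (a), apply Lemma 2.3 with $M=E$, $z=x$, a thin tree of $E$, and $\varepsilon=\sqrt{\gamma/\lambda}$. By (2), (6) and (7), the left side of (3) is at most $\big(2\varepsilon+2\gamma/(\varepsilon\lambda)\big)d(X)=\delta\,d(X)$.

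To prove (b), take a thin tree $T$ of $E$ and apply Claim 2.2 to each class of edges of equal capacity. The left side of (3) is at most $2W t_T(X)\le\delta\,d(X)$.

It remains to prove (c). Put $\alpha:=2\gamma/\mu$ and $r:=\lfloor1/(2\alpha)\rfloor$.

**Claim 2.4.** *$H$ contains $r$ edge-disjoint spanning trees $T$, each satisfying $t_T(X)\le\alpha\,d_H(X)$ for all $X$.*

**Proof:** Suppose that $i<r$ such trees have been found, and let $H'$ be the rest of $H$. Since $c\le1$,
$$d_{H'}(X)\ge(1-i\alpha)\,d_H(X)\ge d_H(X)/2 .$$
So $\lambda(H')\ge\mu/2$, and by (2) a thin tree of $H'$ can be the next tree. □

Let $L\ge0$ be the largest integer with $2^L-1\le r$. Form disjoint sets $A_0,\dots,A_{L-1}$, where $A_j$ is the union of $2^j$ of the trees of Claim 2.4. Let $A_L$ consist of all other edges of $G$. Then
$$\lambda(A_j)\ge2^j/R\qquad(0\le j<L), \tag{8}$$
$$d_{A_j}(X)\le4\cdot2^j\alpha\,d(X)\qquad(0\le j\le L). \tag{9}$$
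Inequality (8) holds because each tree crosses each cut with an edge of capacity at least $1/R$. For $j<L$, inequality (9) follows from Claim 2.4. For $j=L$ it holds because $2^{L+1}>r+1>1/(2\alpha)$, so that $4\cdot2^L\alpha>1$. Moreover $2^L\le r+1\le\mu/4+1\le\mu$, and hence $L+1\le2\log\mu$.

Put $\varepsilon_j:=8\gamma R\,2^{-j}$. We start with $z=x$ and modify $z$ in stages $j=L,L-1,\dots,0$. At the beginning of stage $j$ the following will hold.

$(*)$ $z$ is a fractional orientation, it is $\pm1$ on every $A_i$ with $i>j$, and it agrees with $x$ on every $A_i$ with $i<j$.

This is true for $j=L$.

**Claim 2.5.** *If $(*)$ holds for $j$, then $z$ can be modified so that $(*)$ holds for $j-1$ and, for every $X$, the value $\Psi_{cz}(X)$ changes by at most $2\varepsilon_j\,d_{A_j}(X)$.*

**Proof:** If $j=0$, orient $A_0$ arbitrarily. The change is at most $2d_{A_0}(X)$, and $\varepsilon_0\ge1$.

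Let $j\ge1$, and let $S$ be a thin tree of $A_{j-1}$. By (2) and (8),
$$t_S(X)\le\gamma R\,2^{1-j}\,d_{A_{j-1}}(X).$$
Apply Lemma 2.3 to $M=A_j$, the restriction of $z$ to $A_j$, the tree $S$ and $\varepsilon_j$. By (7), the resulting vectors $y$ and $w$ satisfy
$$|\Psi_{w(y-z)}(X)|\le\frac2{\varepsilon_j}\,\gamma R\,2^{1-j}\,d_{A_{j-1}}(X)=\frac12\,d_{A_{j-1}}(X).$$
By (F2) there is a vector $\psi$ on $A_{j-1}$ with $|\psi_e|\le c_e/2$ and $\Psi_\psi=-\Psi_{w(y-z)}$.

Replace $z_e$ by $y_e$ on $A_j$, and by $x_e+\psi_e/c_e$ on $A_{j-1}$. The latter values lie in $[-1,1]$ because $|x_e|\le1/2$. So $(*)$ holds for $j-1$. In terms of the old $z$, the change of $\Psi_{cz}$ is
$$\Psi_{c(y-z)}+\Psi_\psi=\Psi_{(c-w)(y-z)},$$
and (6) gives the required bound. □

After stage 0 the vector $z$ is an orientation. By Claim 2.5 and (9), each stage changes $\Psi_{cz}(X)$ by at most
$$2\cdot8\gamma R\,2^{-j}\cdot4\cdot2^j\alpha\,d(X)=\frac{128\,\gamma^2R}{\mu}\,d(X).$$
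There are $L+1\le2\log\mu$ stages, and (c) follows. □

Thin trees can be constructed in deterministic polynomial time, even when edge multiplicities are given in binary [14]. The other steps are flow computations. So the proof gives a polynomial algorithm, possibly with larger absolute constants. In (a) one uses a rational $\varepsilon$ close to $\sqrt{\gamma/\lambda}$.

## 3 Tree-compositions

In this section $\delta:=4\sqrt{\gamma/\lambda}$, and we assume that $\delta\le1$. First we make the error in Theorem 2.1(a) relative to the directed cut.

**Theorem 3.1.** *For every fractional orientation $x$ there is an orientation $y$ with $\rho_y(X)\ge(1-\delta)\rho_x(X)$ for all $X\subseteq V$.*

**Proof:** Apply Theorem 2.1(a) to $(1-\delta)x$. By (1),
$$2\rho_y(X)\ge d(X)+(1-\delta)\Psi_{cx}(X)-\delta\,d(X)=2(1-\delta)\rho_x(X).\qquad\square$$

Take a directed tree in which every node is a source or a sink, and a map from $V$ onto its nodes. Each arc defines a subset of $V$, consisting of the elements mapped to the side of its head. The family of these subsets is a **tree-composition** [4, 5]. We also count as tree-compositions the partitions of $V$ and the families obtained from them by complementing every member.

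For a family $\mathcal F$ and an edge $e=uv$, count the members containing $u$ but not $v$, and those containing $v$ but not $u$. Let $n_{\mathcal F}(e)$ be the larger of the two numbers.

A set-function $h$ is **crossing supermodular** if $h(X)+h(Y)\le h(X\cap Y)+h(X\cup Y)$ whenever $X\cap Y\ne\emptyset$ and $X\cup Y\ne V$. Let $h$ be such a function with $h(\emptyset)=h(V)=0$. For unit capacities and integer-valued $h$, Frank [4] proved that an orientation covering $h$ exists if and only if
$$\sum_{X\in\mathcal F}h(X)\le\sum_{e\in E}c_e\,n_{\mathcal F}(e)\qquad\text{for every tree-composition }\mathcal F. \tag{10}$$

**Theorem 3.2.** *Let $h:2^V\to\mathbb Q$ be crossing supermodular with $h(\emptyset)=h(V)=0$. If some orientation covers $h$, then (10) holds. If (10) holds, then some orientation covers $(1-\delta)h$.*

**Proof:** A directed edge $e$ enters at most $n_{\mathcal F}(e)$ members of $\mathcal F$, which proves the first statement.

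For the second, choose $N$ so that $Nc$ and $Nh$ are integral, and replace each edge $e$ by $Nc_e$ parallel unit edges. By Frank's theorem the new graph has an orientation covering $Nh$. Averaging over the copies of each edge gives a fractional orientation of $G$ covering $h$. Now apply Theorem 3.1. □

Consider a mixed graph with undirected part $G$ and a set $A$ of arcs of arbitrary rational capacities. Let $\rho_A(X)$ be the capacity of the arcs entering $X$. For a rational $K\geq0$, the function $h(X)=K-\rho_A(X)$ on the non-empty proper subsets is crossing supermodular. So either a tree-composition shows that no orientation of $E$ makes the mixed graph $K$-connected, or some orientation makes it $(1-\delta)K$-connected. Here $\delta$ depends on the minimum cut of the undirected part.

For rooted requirements no separate assumption on $\lambda$ is needed. Let $K\ge K'\ge0$ be rational with $K+K'\ge16\gamma$, and fix a root. Suppose that for every partition of $V$ into $q\ge2$ parts, the edges between the parts have capacity at least $K(q-1)+K'$. Then $\lambda\ge K+K'$. By [3] and the same scaling, there is a fractional orientation with $\rho_x(X)\ge K$ for the non-empty sets avoiding the root and $\rho_x(X)\ge K'$ for the proper subsets containing it. Theorem 3.1 gives an orientation meeting both requirements up to the factor $1-4\sqrt{\gamma/(K+K')}$.

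## 4 Orientations

No orientation has connectivity above $\lambda/2$. The following theorem shows how close one can get.

**Theorem 4.1.** *$G$ has an orientation of connectivity at least $\lambda/2-\ell$ in each of the following cases.*

*(a) $\ell=2\sqrt{\gamma\lambda}$.*

*(b) $\ell=\gamma W$, where $W$ is the sum of the distinct capacities. In particular $\ell=2\gamma$ will do if all capacities are powers of two.*

*(c) $\ell=128\,\gamma^2R\log\lambda$, if $\lambda\ge2$ and all capacities are at least $1/R$.*

*(d) $\ell=8\gamma/\eta$, if $0<\eta\le1$ and $d(X)\ge(1+\eta)\lambda$ whenever $2\le|X|\le|V|-2$.*

**Proof:** For (a), (b) and (c), apply Theorem 2.1 to $x=0$, with $\mu=\lambda$ in (c). In each case $\ell=\delta\lambda/2$. If $\delta>1$ there is nothing to prove. Otherwise (1) and (3) give
$$\rho_y(X)\ge(1-\delta)\,d(X)/2\ge\lambda/2-\ell$$
for every non-empty proper subset $X$.

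For (d) we may assume $\lambda\ge16\gamma/\eta$. Apply Lemma 2.3 with $M=E$, $z=0$, a thin tree of $E$, and $\varepsilon=\eta/4$.

If $X$ or $V-X$ is a single node, then $|\Psi_{cy}(X)|\le8/\eta$, so $2\rho_y(X)\ge\lambda-8/\eta$. For every other non-empty proper subset $X$, inequalities (2), (6) and (7) give
$$2\rho_y(X)\ge d(X)\Big(1-\frac\eta2-\frac{8\gamma}{\eta\lambda}\Big).$$
The bracket is non-negative, so we may replace $d(X)$ by $(1+\eta)\lambda$. Since $(1+\eta)(1-\eta/2)\ge1$ and $1+\eta\le2$, we get $2\rho_y(X)\ge\lambda-16\gamma/\eta$. □

Because Theorem 2.1 controls every cut, it also gives flows with prescribed absolute values.

**Theorem 4.2.** *Let $G$ be a $k$-edge-connected graph with $k\ge4$, and let a rational number $a_e\in[1,2]$ be given for every edge. There is a circulation $\varphi$ with*
$$\big|\,|\varphi_e|-a_e\big|\le1024\,\gamma^2\,\frac{\log k}{k}\,a_e\qquad\text{for all }e\in E.$$

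**Proof:** Apply Theorem 2.1(c) with $c=a/2$, $x=0$, $R=2$ and $\mu=k/2$. Then $\delta\le1024\gamma^2(\log k)/k$. By (3) and (F2) there is a vector $\psi$ with $|\psi_e|\le\delta c_e$ and $\Psi_\psi=\Psi_{cy}$. Take $\varphi=2(cy-\psi)$. □

Consider two nodes joined by an odd number $k$ of unit edges. Every orientation has connectivity at most $k/2-1/2$. For $a\equiv1$, every circulation has relative error at least $1/k$ on some edge. So Theorem 4.2, and Theorem 4.1(c) for fixed $R$, are best possible up to a factor $O(\log k)$.

### 4.1 Local connectivity

For unit capacities Nash-Williams [12] proved more. There is an orientation in which, for all pairs $s,t$, the maximum flow from $s$ to $t$ is at least half of the undirected minimum $s$–$t$ cut, rounded down. This does not extend to capacities, even asymptotically.

**Theorem 4.3.** *For every positive integer $N$ there is a graph with capacities $1$ and $1/N$, and with two nodes $s,t$, such that the minimum $s$–$t$ cut is $N$, but in every orientation the maximum flow from $s$ to $t$ or the maximum flow from $t$ to $s$ is at most $(\sqrt2-1)N<0.415N$.*

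**Proof:** Take disjoint $N$-element sets $U$ and $U'$. Join $s$ to each node of $U$, and $t$ to each node of $U'$, by an edge of capacity 1. Join each node of $U$ to each node of $U'$ by an edge of capacity $1/N$. Saturating all edges gives an $s$–$t$ flow of value $N$, and $d(\{s\})=N$. So the minimum $s$–$t$ cut is $N$.

Fix an orientation, and let $\beta N$ be the smaller of the two maximum flow values. Let $P\subseteq U$ be the set of heads of the arcs leaving $s$, and let $Q\subseteq U'$ be the set of heads of the arcs leaving $t$. The capacities entering $s$ and $t$ are $|U-P|$ and $|U'-Q|$, so both numbers are at least $\beta N$.

The arcs leaving $P\cup\{s\}$ are the arcs from $P$ to $U'$, and they have capacity at least $\beta N$. The arcs leaving $Q\cup\{t\}$ are the arcs from $Q$ to $U$, and they also have capacity at least $\beta N$. These two sets of edges are disjoint, as they point in opposite directions. Neither contains an edge between $U-P$ and $U'-Q$, and those edges have total capacity at least $\beta^2N$.

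All edges between $U$ and $U'$ together have capacity $N$. Hence $2\beta+\beta^2\le1$, that is, $\beta\le\sqrt2-1$. □

If $N$ is a power of two, then so are the capacities in this example. So the local statement fails in a case where Theorem 4.1(b) gives the global one with a constant additive loss.
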